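\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calN}{\mathcal N}
\newcommand{\calM}{\mathcal M}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A short stability proof for data-driven mode detection in
switched linear systems, with a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Eising, Liu, Mart\'inez,
and Cort\'es for a data-driven controller that alternates between
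detecting the mode of a switched linear system and stabilizing it. The
theorem assumes informative data, bounded noise, no switching during
detection, and a rate condition on the average dwell and activation
times. We bound the state by iterating one scalar inequality, with no
auxiliary timers and no extended state. The original proof also uses an
unstated premise: the input obeys the excitation bound at the step
where a switch is noticed. Under this premise, we obtain the original
estimate with its exact constants, as well as a sharper one. Without
it, the original statement is false, as a scalar example shows. Our
argument covers this case too, once one constant in the rate condition
and in the estimate is enlarged to account for a mismatched gain.
\end{abstract}

\section{Introduction}

A controller for a switched system often knows neither the dynamics of
the modes nor which of them is active. Eising, Liu, Mart\'inez, and
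Cort\'es~\cite{ELMC} address both difficulties with data. They compute
one feedback gain per mode offline, recognize the active mode online by
exciting the plant, and apply the matching gain until a Lyapunov test
fails. Their main result,
\cite[Theorem~VI.4]{ELMC},\footnote{Our numbering and comments refer to
the arXiv version of~\cite{ELMC}.} is an explicit practical stability
estimate for the closed loop. Its proof constructs two timers, derives
their ranges and update rules in a separate lemma, and then verifies
the contraction of a weighted Lyapunov function on an extended state
space. Our aim is to reach the estimate without this apparatus.

\emph{Literature review:}
The design in~\cite{ELMC} builds on data informativity~\cite{vWETC}. A
noiseless precursor was announced, without proofs, in~\cite{ELMCconf},
and a different online scheme appears in~\cite{RDPT}. The timers
of~\cite{ELMC} are modeled on those of~\cite{YL,PT}. An older technique
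multiplies Lyapunov inequalities along a trajectory and then counts the
switches. It is used in~\cite{HM} under an average dwell-time
condition, in~\cite{ZHYM} with unstable modes, and
in~\cite{VCL,ML,KCL} with inputs. Our proof is a discrete-time instance
of this technique, and the idea is due to those works. The
continuous-time analysis in~\cite{KCL}, for example, groups the
disturbance by switching intervals and needs a summability condition
over the switching instants. Summing sample by sample leaves only a
geometric series. Finally, the need to account for a gain acting on the
wrong mode is well known in asynchronous switching~\cite{ZS,ZG}.

\emph{Statement of contributions:}
We show that one scalar quantity along the closed-loop trajectory is
multiplied, at each step and up to noise, by one of three factors. The
dwell- and activation-time assumptions directly bound any product of
consecutive factors, and the stability estimate follows
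(Theorem~\ref{thm:main}). No result of~\cite{ELMC}, and no other
stability theorem, is invoked.

One step needs care. When the Lyapunov test fails, the controller has
just applied the gain of the previous mode, and the hypotheses
of~\cite[Theorem~VI.4]{ELMC} do not limit the effect of that input. The
proof in~\cite{ELMC} treats it as if it obeyed the bound imposed on
excitation inputs. Under this premise we prove the theorem with its
original rate condition and constants (Corollary~\ref{cor:original}).
We do not prove the statement exactly as printed, because it is false
(Proposition~\ref{prop:example}). When the premise fails,
Theorem~\ref{thm:main} still applies, with a rate condition and an
estimate that include the effect of the mismatched gain.

\section{Problem formulation}\label{sec:problem}

Consider\footnote{We write $\N=\{0,1,\dots\}$, use $\norm{\cdot}$ for
the Euclidean norm and the matrix norm it induces, and use $\succeq$
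and $\succ$ for the semidefinite and definite orders. Empty products
equal $1$ and empty sums equal $0$.} the plant
\begin{equation}\label{eq:sys}
 x(t+1)=\hat A_{\sigma(t)}x(t)+\hat B_{\sigma(t)}u(t)+w(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, switching signal
$\sigma:\N\to\calP=\{1,\dots,p\}$, and $\norm{w(t)}\le q$ for all $t$.
The controller knows $q$, but neither $\sigma$ nor the matrices. This
section recalls the setting of~\cite{ELMC}.

\subsection{Data and controller}

A \emph{record} $D$ is a list of $T$ transitions $(x,u,x^+)$. The
systems consistent with it form the set
\[
 \Sigma(D):=\Big\{(A,B):\sum_{(x,u,x^+)\in D}ee^\top\preceq
 q^2TI_n\Big\},
\]
where $e=x^+-Ax-Bu$ is the residual of a transition.

\begin{assumption}[Offline data]\label{ass:data}
Fix $\lambda\in(0,1)$. Each mode $i$ has a record $D^i$ with
$(\hat A_i,\hat B_i)\in\Sigma^i:=\Sigma(D^i)$. The sets $\Sigma^i$ are
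pairwise disjoint, and the matrices $K_i$ and $P_i\succ0$ satisfy
\[
 (A+BK_i)^\top P_i(A+BK_i)\prec\lambda^2P_i
 \quad\forall (A,B)\in\Sigma^i.
\]
\end{assumption}

Define the norms $V_i(x):=\norm{P_i^{1/2}x}$ and the constants
\begin{gather*}
 p_{\max}:=\max_i\norm{P_i^{1/2}},\qquad
 p_{\min}:=\min_i\norm{P_i^{-1/2}}^{-1},\\
 \mu:=\max_{i,j}\norm{P_i^{1/2}P_j^{-1/2}}\ge1.
\end{gather*}
For all $i,j\in\calP$ and $x\in\R^n$, we then have
\begin{equation}\label{eq:norms}
 p_{\min}\norm{x}\le V_i(x)\le p_{\max}\norm{x},\quad
 V_i(x)\le\mu V_j(x).
\end{equation}

The controller \cite[Algorithms~2 and~3]{ELMC} has a parameter $c>0$.
It keeps an online record $D^{\rm on}$, initially empty, and a set of
candidate modes, initially $\calP$. It takes two kinds of steps,
beginning with the first.
\begin{itemize}
\item \emph{Excitation step.} Apply any input with
$\norm{u(t)}\le c\norm{x(t)}$, add the transition to $D^{\rm on}$, and
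discard each candidate $i$ with
$\Sigma^i\cap\Sigma(D^{\rm on})=\emptyset$. If a single candidate $j$
remains, move on to feedback steps. Otherwise, excite again.
\item \emph{Feedback step.} Apply $u(t)=K_jx(t)$ and test whether
\begin{equation}\label{eq:test}
 V_j(x(t+1))\le\lambda V_j(x(t))+\norm{P_j^{1/2}}\,q.
\end{equation}
If so, continue with feedback steps. If not, reset $D^{\rm on}$ to this
one transition, restore all candidates, and return to excitation steps.
\end{itemize}
We call a feedback step that fails the test a \emph{trigger step}.

\subsection{Phases and assumptions on the switching}

A \emph{detection phase} begins at time $0$ or at a trigger step, and
includes the run of excitation steps that comes next. Its transitions
are therefore exactly those stored in $D^{\rm on}$. All other steps are
\emph{stabilization steps}. Thus \eqref{eq:test} holds at every
stabilization step, as in the proof of~\cite[Theorem~VI.4]{ELMC}. Let
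$\calN(s,t)$ count the detection phases that begin in $[s,t)$, and let
$\calM(s,t)$ count the steps in $[s,t)$ that belong to a detection
phase.

\begin{assumption}[Average dwell and activation times]\label{ass:switch}
The signal $\sigma$ is constant on each detection phase. There are
$\tau>0$, $N_0\ge1$, $\eta\in[0,1]$, and $T_0\ge0$ such that, for all
$s<t$ in $\N$,
\[
 \calN(s,t)\le N_0+\frac{t-s}{\tau},\qquad
 \calM(s,t)\le T_0+\eta(t-s).
\]
\end{assumption}

\subsection{The estimate to be established}

Let $\lambda_u\ge1$ be such that, for each $i\in\calP$ and some
$k_i\ge0$,
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}
 \lambda_u^2P_i-k_ic^2I_n&0&\hat A_i^\top\\
 0&k_iI_m&\hat B_i^\top\\
 \hat A_i&\hat B_i&P_i^{-1}
 \end{bmatrix}\succeq0.
\end{equation}
Theorem~VI.4 of~\cite{ELMC} asserts that Assumptions~\ref{ass:data}
and~\ref{ass:switch}, together with the rate condition
\begin{equation}\label{eq:rate}
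 \Big(1-\frac{\ln\lambda_u}{\ln\lambda}\Big)\eta+
 \Big(1-\frac{\ln\mu}{\ln\lambda}\Big)\frac1\tau<1,
\end{equation}
imply, for all $x(0)\in\R^n$ and $t\in\N$,
\begin{equation}\label{eq:original}
 \norm{x(t)}\le\frac{p_{\max}}{p_{\min}}\,b
 \Big(a^t\norm{x(0)}+\frac{a}{\lambda}\,\frac{q}{1-a}\Big),
\end{equation}
where
\[
 a:=\lambda\Big(\frac\mu\lambda\Big)^{\frac1\tau}
 \Big(\frac{\lambda_u}\lambda\Big)^{\eta}\in(\lambda,1),\quad
 b:=\Big(\frac\mu\lambda\Big)^{N_0}
 \Big(\frac{\lambda_u}\lambda\Big)^{T_0}.
\]
The proof given there uses $\norm{u(t)}\le c\norm{x(t)}$ throughout
each detection phase. In other words, it relies on the premise
\begin{equation}\tag{P}\label{eq:P}
 \norm{u(t)}\le c\norm{x(t)}\quad\text{at every trigger step.}
\end{equation}
The controller does not enforce \eqref{eq:P}. To treat the general
case along with it, we measure the effect of a mismatched gain by
\[
 \kappa:=\max_{i,j\in\calP}
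 \norm{P_i^{1/2}(\hat A_i+\hat B_iK_j)P_j^{-1/2}}.
\]

\section{Stability analysis}\label{sec:stability}

The next result has a parameter $\nu$, the price paid for opening a
detection phase. The constants of~\cite{ELMC} correspond to
$\nu=\mu/\lambda$.

\begin{theorem}[Practical exponential stability]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:switch} hold, and let
$\lambda_u\ge1$ satisfy \eqref{eq:lmi}. Take any $\nu\ge\mu$ if
\eqref{eq:P} holds, and any $\nu\ge\max\{\mu,\kappa/\lambda_u\}$
otherwise. Set
\[
 a_\nu:=\lambda\,\nu^{1/\tau}(\lambda_u/\lambda)^{\eta},\qquad
 b_\nu:=\nu^{N_0}(\lambda_u/\lambda)^{T_0}.
\]
If $a_\nu<1$, then, for all $x(0)\in\R^n$ and $t\in\N$,
\begin{equation}\label{eq:main}
 \norm{x(t)}\le\frac{p_{\max}}{p_{\min}}\,b_\nu
 \Big(a_\nu^t\norm{x(0)}+\frac{q}{1-a_\nu}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\iota(t)$ be the mode that is active during the last detection
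phase begun at or before $t$, and put $\iota(-1):=\iota(0)$. This mode
is never discarded in its phase, because $ww^\top\preceq q^2I_n$ places
its true matrices in $\Sigma(D^{\rm on})$. Hence a feedback step at
time $t$ uses the gain with index $j=\iota(t-1)$.

For $y=\hat A_ix+\hat B_iu$, the quadratic form of \eqref{eq:lmi} at
the vector $(x,u,-P_iy)$ equals
$\lambda_u^2V_i(x)^2-V_i(y)^2-k_i(c^2\norm{x}^2-\norm{u}^2)$. Therefore
\begin{equation}\label{eq:growth}
 V_i(\hat A_ix+\hat B_iu)\le\lambda_uV_i(x)
 \quad\text{if }\norm{u}\le c\norm{x}.
\end{equation}

We claim that $v(t):=V_{\iota(t-1)}(x(t))$ satisfies
\begin{equation}\label{eq:step}
 v(t+1)\le g(t)v(t)+p_{\max}q,
\end{equation}
where $g(t)$ is $\lambda$ at a stabilization step, $\nu\lambda_u$ at
the first step of a detection phase, and $\lambda_u$ at its later
steps. At a stabilization step, $\iota(t)=\iota(t-1)=j$, and
\eqref{eq:step} follows from the test \eqref{eq:test}. In a detection
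phase, $\sigma(t)=\iota(t)=:i$, so $v(t+1)\le V_i(y)+p_{\max}q$ with
$y=\hat A_ix(t)+\hat B_iu(t)$. At the later steps, $\iota(t-1)=i$ and
\eqref{eq:growth} gives $V_i(y)\le\lambda_uv(t)$. At the first step,
\eqref{eq:growth} and \eqref{eq:norms} give
$V_i(y)\le\mu\lambda_uv(t)$ if $\norm{u(t)}\le c\norm{x(t)}$. If not,
this is a trigger step and \eqref{eq:P} fails, so
$V_i(y)\le\kappa v(t)\le\nu\lambda_uv(t)$. This proves the claim.

Since $\nu\ge1$ and $\lambda_u/\lambda\ge1$,
Assumption~\ref{ass:switch} gives, for $s\le t$,
\begin{equation}\label{eq:product}
 \prod_{r=s}^{t-1}g(r)=\lambda^{t-s}\nu^{\calN(s,t)}
 \Big(\frac{\lambda_u}{\lambda}\Big)^{\calM(s,t)}
 \le b_\nu a_\nu^{t-s}.
\end{equation}
Iterating \eqref{eq:step} and bounding each product by
\eqref{eq:product} yields
\[
 v(t)\le b_\nu a_\nu^tv(0)+b_\nu p_{\max}q\sum_{s=1}^ta_\nu^{t-s}.
\]
The sum is at most $1/(1-a_\nu)$, and \eqref{eq:norms} gives
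\eqref{eq:main}.
\end{proof}

\begin{corollary}[The original estimate]\label{cor:original}
Let Assumptions~\ref{ass:data} and~\ref{ass:switch} hold, let
$\lambda_u\ge1$ satisfy \eqref{eq:lmi}, and assume \eqref{eq:rate}. If
\eqref{eq:P} holds, or if $\kappa\le\mu\lambda_u/\lambda$, then
$a\in(\lambda,1)$ and \eqref{eq:original} holds.
\end{corollary}

\begin{proof}
The choice $\nu=\mu/\lambda$ is admissible, and gives $a_\nu=a$ and
$b_\nu=b$. The left side of \eqref{eq:rate} equals
$1-\ln a/\ln\lambda$, so $a<1$. Also $a>\lambda$, because
$\mu/\lambda>1$ and $\lambda_u/\lambda>1$. Thus \eqref{eq:main} implies
\eqref{eq:original}.
\end{proof}

Premise \eqref{eq:P} holds whenever $\norm{K_j}\le c$ for all $j$.
Since our proof allows arbitrary excitation inputs within the bound,
one may also leave the controller unchanged and replace $c$ by
$\max\{c,\norm{K_1},\dots,\norm{K_p}\}$ in \eqref{eq:lmi} only. With
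this single change, \cite[Theorem~VI.4]{ELMC} is true as stated, with
trigger steps counted as in Section~\ref{sec:problem}.

Under \eqref{eq:P}, the choice $\nu=\mu$ does better than
\eqref{eq:original}: it replaces $a$ by $\lambda^{1/\tau}a$ and $b$ by
$\lambda^{N_0}b$. With or without \eqref{eq:P}, we have
$a_\nu\to\lambda$ as $\tau\to\infty$ and $\eta\to0$. The qualitative
conclusion of~\cite{ELMC} therefore stands: under
Assumptions~\ref{ass:data} and~\ref{ass:switch}, sufficiently rare and
brief detection phases ensure practical exponential stability.

\begin{remark}[Known switching times]
Suppose that the controller is told when $\sigma$ changes,
cf.~\cite[Remark~VI.1]{ELMC}. Instead of running the test, it then
opens a detection phase with an empty record at each such time. There
are no trigger steps, so \eqref{eq:P} is vacuous. Each stabilization
step applies $K_j$ to mode $j$, so \eqref{eq:test} follows from
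Assumption~\ref{ass:data} and the triangle inequality. The proofs above
apply unchanged, and \eqref{eq:original} holds with no hypothesis
beyond those of~\cite{ELMC}.\oprocend
\end{remark}

\begin{remark}[Why no timers are needed]
The dwell-time timer of~\cite{ELMC} equals
$N_0-\max_{s\le t}\{\calN(s,t)-(t-s)/\tau\}$, and the activation-time
timer has the analogous form. They store the slack in
Assumption~\ref{ass:switch} so that it can be spent one step at a time.
Inequality \eqref{eq:product} applies that assumption to a whole
interval at once, and so nothing has to be stored.\oprocend
\end{remark}

\section{An example with a destabilizing trigger step}
\label{sec:example}

We now show that the extra hypothesis in Corollary~\ref{cor:original}
cannot simply be dropped. Take $n=m=1$, $p=2$, and
\begin{align*}
 (\hat A_1,\hat B_1)&=(1,1), & K_1&=-3/4,\\
 (\hat A_2,\hat B_2)&=(-1,1000), & K_2&=3/4000,
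\end{align*}
with $P_1=P_2=4$, $\lambda=1/2$, $c=1/4000$, and $q=1/1000$. The record
$D^i$ is the trajectory with states $0,\hat B_i,\hat A_i\hat B_i$ and
inputs $1,0$. Let $\sigma(t)=1$ if $\lfloor t/4\rfloor$ is even and
$\sigma(t)=2$ otherwise. Finally, let $w\equiv0$ and $x(0)=100$.

\begin{proposition}[Divergence under the printed hypotheses]
\label{prop:example}
In this example, Assumption~\ref{ass:data} holds, $\mu=1$, and
\eqref{eq:lmi} holds with $\lambda_u=5/4$. For every admissible choice
of excitation inputs, Assumption~\ref{ass:switch} holds with $\tau=4$,
$\eta=1/2$, and $N_0=T_0=1$. These values satisfy \eqref{eq:rate}, and
yet
\[
 |x(8l+4)|\ge(3/2)^l\quad\text{for all }l\in\N.
\]
All of this remains true if trigger steps are counted as stabilization
steps instead.
\end{proposition}

The Appendix contains the verification. The cause of the divergence is
that $\hat A_2+\hat B_2K_1=-751$. Each switch to mode~2 multiplies the
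state by this number before the controller can react, and none of
$\lambda$, $\lambda_u$, $\mu$ reflects it. Here $\kappa=751$, whereas
$\mu\lambda_u/\lambda=5/2$.

\section{Conclusions}

We have derived the closed-loop estimate of~\cite{ELMC} from a one-step
inequality, a bound on products, and a geometric series. Under the
input bound that the original proof uses at trigger steps, the argument
recovers the original constants and improves them. Without that bound,
the printed theorem fails, and the same argument gives a valid version
involving the constant $\kappa$. It would be of interest to design the
gains from data so that $\kappa$ is small.

\begin{thebibliography}{99}

\bibitem{ELMC} J.~Eising, S.~Liu, S.~Mart\'inez, and J.~Cort\'es,
``Data-driven mode detection and stabilization of unknown switched
linear systems,'' arXiv:2303.11489, 2023.

\bibitem{vWETC} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and
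M.~K. Camlibel, ``Data informativity: a new perspective on data-driven
analysis and control,'' \emph{IEEE Trans. Automat. Control}, vol.~65,
no.~11, pp.~4753--4768, 2020.

\bibitem{ELMCconf} J.~Eising, S.~Liu, S.~Mart\'inez, and J.~Cort\'es,
``Using data informativity for online stabilization of unknown switched
linear systems,'' in \emph{IEEE Conf. on Decision and Control}, 2022,
arXiv:2207.14767.

\bibitem{RDPT} M.~Rotulo, C.~De Persis, and P.~Tesi, ``Online learning
of data-driven controllers for unknown switched linear systems,''
\emph{Automatica}, vol.~145, 110519, 2022.

\bibitem{YL} G.~Yang and D.~Liberzon, ``A Lyapunov-based small-gain
theorem for interconnected switched systems,'' \emph{Systems \& Control
Letters}, vol.~78, pp.~47--54, 2015.

\bibitem{PT} J.~I. Poveda and A.~R. Teel, ``A framework for a class of
hybrid extremum seeking controllers with dynamic inclusions,''
\emph{Automatica}, vol.~76, pp.~113--126, 2017.

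\bibitem{HM} J.~P. Hespanha and A.~S. Morse, ``Stability of switched
systems with average dwell-time,'' in \emph{IEEE Conf. on Decision and
Control}, 1999, pp.~2655--2660.

\bibitem{ZHYM} G.~Zhai, B.~Hu, K.~Yasuda, and A.~N. Michel, ``Stability
analysis of switched systems with stable and unstable subsystems: an
average dwell time approach,'' \emph{Int. J. Systems Science}, vol.~32,
no.~8, pp.~1055--1061, 2001.

\bibitem{VCL} L.~Vu, D.~Chatterjee, and D.~Liberzon, ``Input-to-state
stability of switched systems and switching adaptive control,''
\emph{Automatica}, vol.~43, no.~4, pp.~639--646, 2007.

\bibitem{ML} M.~A. M\"uller and D.~Liberzon, ``Input/output-to-state
stability and state-norm estimators for switched nonlinear systems,''
\emph{Automatica}, vol.~48, no.~9, pp.~2029--2039, 2012.

\bibitem{KCL} A.~Kundu, D.~Chatterjee, and D.~Liberzon, ``Generalized
switching signals for input-to-state stability of switched systems,''
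arXiv:1502.02440, 2015.

\bibitem{ZS} L.~Zhang and P.~Shi, ``Stability, $l_2$-gain and
asynchronous $H_\infty$ control of discrete-time switched systems with
average dwell time,'' \emph{IEEE Trans. Automat. Control}, vol.~54,
no.~9, pp.~2192--2199, 2009.

\bibitem{ZG} L.~Zhang and H.~Gao, ``Asynchronously switched control of
switched linear systems with average dwell time,'' \emph{Automatica},
vol.~46, no.~5, pp.~953--958, 2010.

\end{thebibliography}

\appendix[Proof of Proposition~\ref{prop:example}]

\emph{Data and constants.} The records give
\[
 \Sigma^i=\{(A,B):\hat B_i^2(A-\hat A_i)^2+(B-\hat B_i)^2\le2q^2\}.
\]
On $\Sigma^i$, both $|A-\hat A_i|$ and $|B-\hat B_i|$ are therefore at
most $2q$. The two sets are disjoint, and $|\hat A_i+\hat B_iK_i|=1/4$
gives $|A+BK_i|\le1/4+4q<\lambda$. Thus Assumption~\ref{ass:data}
holds, and clearly $\mu=1$.

These $K_i$ and $P_i$ also solve the design inequality of
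\cite[Theorem~III.2]{ELMC}, with $Q=1/4$, $L=K_i/4$, and $\beta=1/100$.
Indeed, after a Schur complement and a change of variables, that
inequality requires
\[
 \big(\tfrac1{16}-\beta-2q^2\big)z^2+\hat B_i^2y_1^2+y_2^2
 \ge\tfrac14\big(\pm\tfrac z4+y_1+K_iy_2\big)^2
\]
for all $z,y_1,y_2\in\R$. This holds because the right side is at most
$\frac34(z^2/16+y_1^2+K_i^2y_2^2)$ and $\beta+2q^2<1/64$.

For \eqref{eq:lmi}, take $k_i=5/(4c^2)$. The first two diagonal entries
are $5$ and $k_i$, and their Schur complement is
$\frac14-\frac15-\frac45c^2\hat B_i^2\ge0$, since $c\hat B_i\le1/4$.

\emph{The trajectory.} The test \eqref{eq:test} reads
$|x^+|\le|x|/2+q$. Suppose that $|x|\ge1$ and that mode $i$ is active.
\begin{itemize}
\item A feedback step with gain $K_i$ multiplies $|x|$ by $1/4$ and
passes the test.
\item A feedback step with the other gain multiplies $|x|$ by $751$ if
$i=2$, and by $1+3/4000$ if $i=1$. It is a trigger step.
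\item An excitation step has $|\hat B_iu|\le|x|/4$, so
$|x^+|\ge3|x|/4$. For $(A,B)\in\Sigma^j$ with $j\ne i$, its residual is
at least $(2-2q-1000c)|x|>1$ in absolute value. If $D^{\rm on}$ has at
most two transitions, all from mode $i$, then $j$ is discarded, $i$ is
kept, and the phase ends.
\end{itemize}
Hence the steps $t=0,1,2,3$ are one excitation step and three
stabilization steps, and $|x(4)|\ge100\cdot\frac34\cdot4^{-3}>1$. As
long as $|x|\ge1$, each later block of four steps consists of a trigger
step, an excitation step, and two stabilization steps. The eight steps
starting at $t=8l+4$ then multiply $|x|$ by at least
\[
 751,\ \tfrac34,\ \tfrac14,\ \tfrac14,\ 1,\ \tfrac34,\ \tfrac14,\
 \tfrac14.
\]
All partial products exceed $1$, and the full product is
$6759/4096>3/2$. By induction, $|x|\ge1$ at all times, the pattern
persists, and $|x(8l+4)|\ge(3/2)^l$.

\emph{The switching conditions.} The signal $\sigma$ is constant on
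each detection phase. Phases begin four steps apart, and any four
consecutive steps include at most two detection steps. Therefore
$\calN(s,t)\le1+(t-s)/4$ and $\calM(s,t)\le1+(t-s)/2$. If trigger steps
are counted as stabilization steps, the detection phases are the single
steps $0,5,9,13,\dots$, and both bounds still hold. Finally,
$a^4=2^{-4}\cdot2\cdot(5/2)^2=25/32<1$, which is equivalent to
\eqref{eq:rate}.\hfill$\square$

\end{document}
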